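# On Growth-Rate Properties of Imperative Programs with Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2010, Ben-Amram showed that the existence of polynomial or linear bounds on computed values is PSPACE-complete for a core language with nondeterministic bounded loops, addition, multiplication and resets. He conjectured that the analysis is also PSPACE-complete for programs that take the minimum of two variables.

This paper proves the conjecture for linear bounds and refutes it for polynomial bounds. With both minimum and resets, the linear-bound problem is PSPACE-complete. The polynomial-bound problem is undecidable, even without resets and with loops nested only two deep. It is PSPACE-complete, however, for programs in which no loop containing a minimum feeds back into its own bound. This class contains Ben-Amram's whole language, so both parts of his theorem are extended.

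## 1 Introduction

Whether a program computes only polynomially large values is undecidable in general. One way to obtain a solvable problem is to pass to a *core language*, where tests are replaced by nondeterministic choices and every loop carries an upper bound on its number of iterations. Ben-Amram, Jones and Kristiansen [5] decided polynomial and linear growth for such a language, with addition and multiplication, in polynomial time. Ben-Amram [2] added the reset `X:=0` and showed that both problems become PSPACE-complete.

The next extension proposed in [2] is `X:=min(Y,Z)`. It lets an abstraction retain two upper bounds on one quantity, such as the size of the intersection of two sets. It is observed in [2, Section 7] that this command makes the analysis PSPACE-hard, and PSPACE-completeness is conjectured.

We show that the two problems behave differently in the presence of minimum. Linear growth remains decidable in polynomial space for all programs. For polynomial growth, the obstacle is that a loop containing a minimum can extract an approximate square root of its bound. If the result may flow back into that bound, square roots and squarings can simulate a counter machine. If such feedback is excluded, the problem is in PSPACE. Feedback through the bounds of loops without a minimum need not be restricted.

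**Related work.** Ben-Amram and Pineles [7] extended [5] to flowchart programs. Ben-Amram and Hamilton computed tight polynomial bounds [3], and later did so in polynomial space and with resets [4]. These languages have no minimum. Ben-Amram and Kristiansen [6] obtained undecidability for loops that must complete all their iterations, whereas our loops may always stop early.

We take dependence types and the tracking of zeros from [2, 5]. Our treatment of iteration adapts the solution of the limitedness problem for distance automata, first decided by Hashiguchi [8]. Stabilization of idempotent matrices is due to Leung [10] and Simon [15]. Polynomial space for limitedness is due to Leung and Podolskiy [11] and Kirsten [9], and Lemma 4.3 follows Kirsten's idea of bounding the nesting of stabilizations. Factorization forests were applied to loop programs in [3]. Our linear-bound analysis stays close to these methods. The polynomial-bound analysis needs additional rules, for sums and for computed loop bounds.

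The undecidability proof uses two known devices. One is the square-root behaviour of distance automata (see Simon [14]). The other is the representation of a counter by two quantities that move in opposite directions, as in Almagor, Boker and Kupferman [1].

## 2 Problem Statement

**Syntax.** The language $L_m$ has variables $\mathtt X_i$, for $i\in\mathcal I=\{1,\dots,n\}$, and the grammar

```
e ::= X | X+Y | X*Y | 0 | min(X,Y)
C ::= skip | X:=e | C;C | choose C or C | loop X {C}
```

The bound of a loop may not be assigned in its body. Omitting `min` gives the language $L_r$ of [2].

**Data.** A *store* is a vector $x\in\mathbb N^n$. Its *support* is $\{i: x_i\neq0\}$. It is an *$N$-store* if all its nonzero entries are at least $N$.

**Command semantics.** Assignment and sequencing have their usual meaning, and `choose` executes either branch. A loop with bound $\mathtt X_\ell$ executes its body any number of times from $0$ to $x_\ell$. Two facts follow by induction on commands:

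- Executions take $N$-stores to $N$-stores.
- An execution can be replayed from any larger store, and its result is then at least as large.

By the second fact, worst-case values are unchanged if an assignment may store less than the value of its expression. For the same reason, `X:=max(Y,Z)` can be replaced by `choose X:=Y or X:=Z`.

**Goals of the analysis.** Given a command and an index $j$, let $W_j(N)$ be the largest possible final value of $\mathtt X_j$ on input $(N,\dots,N)$. The *polynomial-bound problem* asks whether the final value of $\mathtt X_j$ is bounded by a polynomial in the inputs. By monotonicity, this is equivalent to $W_j(N)=N^{O(1)}$. Similarly, the *linear-bound problem* asks whether $W_j(N)=O(N)$.

**Definition 2.1.** The *flow graph* $G(L)$ of a loop $L$ has vertex set $\mathcal I$ and two kinds of arcs.

- There is an arc $i\to j$ if $L$ contains an assignment to $\mathtt X_j$ whose expression mentions $\mathtt X_i$.
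- There is an arc $\ell\to j$ if some loop in $L$, possibly $L$ itself, has bound $\mathtt X_\ell$ and assigns to $\mathtt X_j$ in its body. The arc is *critical* if that body contains `min`.

A command is *tame* if, for each of its outermost loops $L$, no critical arc lies on a cycle of $G(L)$.

Tameness can be checked in polynomial time. Every $L_r$ program is tame, since it has no critical arcs. So is every program in which no `min` lies inside two nested loops, since the bound of an outermost loop has no incoming arcs.

**THEOREM 2.2.**

1. *The linear-bound problem for $L_m$ is PSPACE-complete. If $\mathtt X_j$ has no linear bound, then $W_j(N)\ge N^{1+\varepsilon}$ for some $\varepsilon>0$ and all large $N$.*
2. *The polynomial-bound problem for tame $L_m$ programs is PSPACE-complete. If $\mathtt X_j$ has no polynomial bound in a tame program, then $W_j(N)\ge 2^{N^\varepsilon}$ for some $\varepsilon>0$ and all large $N$.*
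3. *The polynomial-bound problem for $L_m$ is undecidable, even for programs without `0` whose loops are nested at most two deep.*

**An example.** The following program is tame.

```
B:=U; loop U { B:=B+B };
A:=U; R:=U;
loop U { choose { A:=A+A } or { B:=min(B,A); A:=U; R:=R+R } };
Y:=min(B,R)
```

If the second branch is taken $r\ge1$ times, then `R` ends at $2^rN$ and `B` ends at most at $2^{N/r}N$. Taking that branch about $\sqrt N$ times, at equal intervals, shows that the worst case for `Y` is $2^{\Theta(\sqrt N)}$. Thus $2^{N^\varepsilon}$ cannot be replaced by $2^{\varepsilon N}$ in part 2.

## 3 Background: Dependences and Factorization Forests

A judgement in [2] follows one or two chains of dependences, since in $L_r$ a single exponential dependence makes an output large. With minimum, several values must be large *in the same execution*. Our judgements therefore carry matrices. Each finite entry in a column gives an upper bound on the corresponding output, so evidence of fast growth is a column with no finite entry.

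A sum does not appear to have this form, as it need not be bounded in terms of a fixed operand. However, for $a\ge b\ge2$,

$$
a+b\le(\sqrt a+1)^2\quad\text{if } b\le\sqrt a,
\qquad
a+b\le b^4\le a^4\quad\text{if } b>\sqrt a. \tag{1}
$$

So a sum is either a small increase of one operand, or is polynomially bounded in *each* operand. The proof system guesses which case occurs.

For long executions we use the following result.

**THEOREM 3.1 (Simon [13]).** *For every finite semigroup there is a number $h$ with the following property. Every nonempty sequence of elements is the sequence of leaves of an ordered tree of height at most $h$, in which each inner node carries the product of its children, and either has two children, or has at least three children that all carry the same idempotent.*

## 4 A Proof System for Super-Polynomial Growth

### 4.1 Ingredients

The *dependence types* are $1<1^+<2<\infty$. Informally, they mean "at most a copy", "at most slightly larger", "at most polynomially larger" and "no bound claimed".

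For $S,T\subseteq\mathcal I$, a *matrix* $M:S\to T$ assigns a type $M[i,j]$ to each $i\in S$ and $j\in T$. Matrices are compared entrywise. The product of $M:S\to T$ and $M':T\to T'$ is

$$(MM')[i,j]=\min_{p\in T}\max(M[i,p],M'[p,j]),$$

where $\min\emptyset=\infty$. This product is associative. Column $j$ is a *unit column* if its only finite entry is $M[j,j]=1$. It is *empty* if it has no finite entry. The matrix $I_S:S\to S$ consists of unit columns.

A *judgement* has the form $C\vdash M$. If $M:S\to T$, the judgement concerns executions from support $S$ to support $T$.

### 4.2 Inference rules for assignments

For every $S$, we have $\mathtt{skip}\vdash I_S$.

For an assignment $\mathtt X_l\mathtt{:=}e$, the initial support $S$ determines the final support $T$. We derive every matrix $M:S\to T$ in which the columns other than $l$ are unit columns and, if $l\in T$, the finite entries of column $l$ are as follows.

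| Expression | Finite entries of column $l$ |
|---|---|
| $\mathtt X_r$, or a sum of $\mathtt X_r$ and a variable outside $S$ | $M[r,l]=1$ |
| $\min(\mathtt X_r,\mathtt X_s)$ | $M[r,l]=M[s,l]=1$ |
| $\mathtt X_r*\mathtt X_s$ | $M[t,l]=2$ for one chosen $t\in\{r,s\}$ |
| $\mathtt X_r+\mathtt X_s$ with $r,s\in S$ | either $M[t,l]=1^+$ for one chosen $t\in\{r,s\}$, or $M[r,l]=M[s,l]=2$ |

### 4.3 Inference rules for composite commands

**Choice and sequential composition** have the following rules. A rule applies only when the products in it are defined.

$$
\frac{C_a\vdash M\quad a\in\{1,2\}}{\mathtt{choose}\ C_1\ \mathtt{or}\ C_2\vdash M}\ (\mathrm C)
\qquad
\frac{C_1\vdash M\quad C_2\vdash M'}{C_1;C_2\vdash MM'}\ (\mathrm S)
$$

**Loops** use an auxiliary construct. To $\mathtt{loop}\ \mathtt X_\ell\{C\}$ we associate the *iteration* $C^+_\ell$, which executes $C$ any positive number of times, ignoring the bound. A *phrase* is a command or an iteration.

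**Definition 4.1.** Let $E:S\to S$ be idempotent, with $\ell\in S$. A set $K$ is *admissible* if

$$\{p:E[p,p]=1\}\subseteq K\subseteq\{p:E[p,p]\le1^+\}.$$

Let $D_K:S\to S$ have exactly the following finite entries:

$$D_K[p,p]=E[p,p]\quad(p\in K),\qquad D_K[\ell,p]=2\quad(p\notin K,\ E[p,p]=1^+).$$

The *stabilization* of $E$ by $K$ is $E^K=ED_KE$.

Thus a cycle of type $2$ loses its bound under iteration. A cycle of type $1^+$ either continues to cause only a small increase, or leaves a value that is bounded in terms of $\mathtt X_\ell$. The rules are:

$$
\frac{C\vdash M:S\to T\quad \ell\in S}{C^+_\ell\vdash M}\ (\mathrm{I1})
\qquad
\frac{C^+_\ell\vdash M\quad C^+_\ell\vdash M'}{C^+_\ell\vdash MM'}\ (\mathrm{I2})
$$

$$
\frac{C^+_\ell\vdash E\quad EE=E\quad K\text{ admissible}\quad E^K\not\le E}{C^+_\ell\vdash E^K}\ (\mathrm{I3})
$$

$$
\frac{}{\mathtt{loop}\ \mathtt X_\ell\{C\}\vdash I_S}\ (\mathrm{L0})
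\qquad
\frac{C^+_\ell\vdash M}{\mathtt{loop}\ \mathtt X_\ell\{C\}\vdash M}\ (\mathrm{L1})
$$

Note that $C^+_\ell\vdash M:S\to T$ always implies $\ell\in S$.

In the example of Section 2, give every doubling type $2$. Stabilizing the first branch empties column `A`. Multiplying by the matrix of the second branch and stabilizing again empties column `R`, and leaves `B` with a unit column. The first loop has a matrix in which column `B` is empty. Hence the whole program has a matrix in which column `Y` is empty.

**LEMMA 4.2.** *Let $C\vdash M:S\to T$ for a phrase $C$.*

*(a) If $C$ does not assign to $\mathtt X_v$, then $v\in S$ if and only if $v\in T$, and in that case column $v$ is a unit column.*

*(b) Suppose $C$ belongs to a loop $L$, meaning that it is $L$, a subcommand of $L$, or the iteration associated with one of these. If $M[i,j]<\infty$, then $G(L)$ has a walk, possibly of length zero, from $i$ to $j$.*

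*(c) If $C$ has no `min`, then a column with an entry at most $1^+$ has no other finite entry.*

*Proof.* Use induction on derivations. Each property holds for assignments and for $I_S$, and is preserved by products. It remains to check $D_K$, assuming the properties for $E$. For (a), $E[v,v]=1$ puts $v$ in $K$. For (b), if $E[p,p]=1^+$, then $\mathtt X_p$ is assigned in the body by (a), so $\ell\to p$ is an arc. For (c), each column of $D_K$ has at most one finite entry. ∎

For a finite type $\delta$, let $M_\delta=\{(i,j):M[i,j]\le\delta\}$. Let $\rho_\delta(M)$ be the least number of rectangles $A\times B$ whose union is $M_\delta$. The *rank* of $M$ is

$$\rho(M)=\rho_1(M)+\rho_{1^+}(M)+\rho_2(M)\le3n.$$

The relation $(MM')_\delta$ is the composition of $M_\delta$ and $M'_\delta$, and composing a rectangle with any relation gives a rectangle. Therefore

$$\rho(MM')\le\min(\rho(M),\rho(M')). \tag{2}$$

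**LEMMA 4.3.** *In every application of (I3), $\rho(E^K)<\rho(E)$.*

*Proof.* Fix a finite $\delta$. The relation $E_\delta$ is transitive. Among the indices $p$ with $E[p,p]\le\delta$, call $p$ and $q$ equivalent if both $(p,q)$ and $(q,p)$ lie in $E_\delta$. The rectangle

$$R_p=\{i:E[i,p]\le\delta\}\times\{j:E[p,j]\le\delta\}$$

is contained in $E_\delta$ and depends only on the class of $p$.

These rectangles cover $E_\delta$, because $E=E^{n+2}$ and a walk of $n+2$ arcs repeats an interior vertex. If a rectangle contained in $E_\delta$ includes both $(p,p)$ and $(q,q)$, then $p$ and $q$ are equivalent. Hence $\rho_\delta(E)$ equals the number of classes.

The relation $(E^K)_\delta$ is the union of the $R_p$ with $p\in K$ and $E[p,p]\le\delta$, together, when $\delta=2$, with rectangles whose first factor is $\{i:E[i,\ell]\le2\}$. Since $\ell\in K$ by Lemma 4.2(a), these extra rectangles merge with $R_\ell$ into one rectangle. So $\rho_\delta(E^K)$ is at most the number of classes that meet $K$.

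If the rank does not drop, then every class meets $K$, for every finite $\delta$. In that case $E_\delta\subseteq(E^K)_\delta$ for every finite $\delta$, which means $E^K\le E$. Rule (I3) excludes this. ∎

### 4.4 Correctness theorem

Call $j$ *flagged* in $C$ if $C\vdash M:\mathcal I\to T$ for some $M$ such that $j\in T$ and column $j$ is empty.

**THEOREM 4.4.** *Let $C$ be a command of $L_m$. If $j$ is not flagged, then $W_j$ is polynomially bounded. If $j$ is flagged and $C$ is tame, then $W_j(N)\ge2^{N^\eta}$ for some $\eta>0$ and all large $N$.*

The next two subsections prove the two assertions.

### 4.5 Upper bounds

For real $c\ge1$ and $v\ge2$, define

$$f_c^1(v)=v,\qquad f_c^{1^+}(v)=(v^{1/c}+1)^c,\qquad f_c^2(v)=v^{2c}.$$

These functions are nondecreasing in $v$ and in $c$. For $f_c^{1^+}$, the latter follows from $(a+1)^s\ge a^s+1$ for $s\ge1$. They are also nondecreasing in the type, since $(v^{1/c}+1)^c\le2^cv\le v^{2c}$.

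Let $x,y$ be $2$-stores with supports $S,T$. A matrix $M:S\to T$ is a *$c$-cover* of $(x,y)$ if

$$y_j\le f_c^{M[i,j]}(x_i)\quad\text{for every finite entry } M[i,j].$$

We will use the inequality

$$(v^{1/c}+t)^c\le f_{2c}^{1^+}(v)\qquad\text{for } 0\le t\le2v^{1/(2c)}, \tag{3}$$

which follows by expanding $(v^{1/(2c)}+1)^2$.

For every finite $\delta$ we have $f_c^\delta\circ f_c^\delta\le f_{2c^2}^\delta$. For $\delta=1^+$ this follows from (3) with $t=2$, and the other cases are immediate. Consequently, the product of $c$-covers of $(x,y)$ and $(y,z)$ is a $2c^2$-cover of $(x,z)$. Put $\theta(c)=128c^4$. Then a product of at most three consecutive $2c$-covers is a $\theta(c)$-cover.

**LEMMA 4.5.** *Let $x^0,\dots,x^m$ be $2$-stores that have the same value $x_\ell$ in position $\ell$, where $3\le m\le x_\ell$. Suppose that an idempotent $E$ is a $c$-cover of each $(x^{s-1},x^s)$. Then, for some admissible $K$, the matrix $E^K$ is a $\theta(c)$-cover of $(x^0,x^m)$.*

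*Proof.* Put $u=x^1$, $w=x^{m-1}$ and $t=m-2$. It suffices to choose $K$ so that $D_K$ is a $2c$-cover of $(u,w)$.

If $E[p,p]=1$, then $w_p\le u_p$, and we put $p$ in $K$. If $E[p,p]=1^+$, then $w_p^{1/c}\le u_p^{1/c}+t$, and there are two cases.

- If $t\le u_p^{1/(2c)}$, put $p$ in $K$. By (3), $w_p\le f_{2c}^{1^+}(u_p)$.
- Otherwise leave $p$ out of $K$. Now $w_p^{1/c}\le t^2+t\le x_\ell^2$, so $w_p\le f_c^2(u_\ell)$.

These are all the inequalities that $D_K$ requires. ∎

**LEMMA 4.6.** *For every command $C$ there is a constant $c$ such that, whenever an execution of $C$ takes a $2$-store $x$ to $y$, some $M$ with $C\vdash M$ is a $c$-cover of $(x,y)$.*

*Proof.* Use induction on $C$. For atomic commands take $c=2$, using (1) for sums and choosing the larger factor for products. Choice and sequencing follow from the properties of covers above.

Consider $\mathtt{loop}\ \mathtt X_\ell\{C\}$. Rule (L0) handles an execution with no passes through the body. In any other execution, call a nonempty interval of passes a *segment*. A *$c$-label* of a segment is a matrix $M$ such that $C^+_\ell\vdash M$ and $M$ is a $c$-cover of the stores at the two ends of the segment.

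*Claim.* For all $r$ and $c$ there is $c^*$, independent of the execution, with the following property. If the execution can be partitioned into segments that have $c$-labels of rank at most $r$, then the whole execution has a $c^*$-label.

The induction hypothesis and (I1) give labels for single passes. So the claim with $r=3n$, followed by (L1), proves the lemma.

We prove the claim by induction on $r$. The case $r=-1$ is vacuous. All matrices, together with a zero for undefined products, form a finite semigroup. Let $h$ be its constant from Theorem 3.1, and put $c_1=\theta^h(c)$, the $h$-fold iterate.

Call a union of consecutive segments of the given partition a *block*. A block is *low* if it has a $c_1$-label of rank less than $r$. It is *clean* if none of its sub-blocks, including itself, is low.

We first show that every clean block has a $c_1$-label. Apply Theorem 3.1 to its sequence of labels. We check by induction that the product at a node of height $d$ is a $\theta^d(c)$-label of the corresponding sub-block. Derivability follows from (I2), and the covering property is clear at leaves and binary nodes.

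At any other node, the children carry an idempotent $E$, and there are at most $x_\ell$ of them. Lemma 4.5 provides a $\theta^d(c)$-cover $E^K$. If $E^K\not\le E$, then (I3) derives $E^K$, and $\rho(E^K)<\rho(E)\le r$ by Lemma 4.3 and (2). The sub-block would then be low, which is impossible. So $E^K\le E$, and $E$ is itself a $\theta^d(c)$-cover.

If the whole execution is clean, we are done. Otherwise, cut off its shortest prefix that is a block and is not clean. This prefix consists of a low block, possibly preceded by a clean block. Repeat on the remainder, and attach any final clean remainder to the last piece.

Each resulting piece consists of at most three blocks with $c_1$-labels, and one of these labels has rank less than $r$. By (I2) and (2), each piece has a $\theta(c_1)$-label of rank at most $r-1$. The claim for $r-1$ now applies. ∎

Apply Lemma 4.6 to the input $(N,\dots,N)$, with $N\ge2$. If $j$ is not flagged, then in each execution either $y_j=0$ or column $j$ of the cover has a finite entry. Hence $W_j(N)\le N^{2c}$. This proves the first assertion of Theorem 4.4.

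### 4.6 Lower bounds

We now turn derivations into executions. The difficulty is to stay within the loop bounds. We begin with short executions of phrases that have no minimum.

**LEMMA 4.7.** *Let $C\vdash M:S\to T$, where the phrase $C$ has no `min`. There is a constant $b\ge2$ such that, for $N\ge b$, from every $N$-store $x$ with support $S$ some execution reaches a store $y$ with support $T$ and*

$$y_j\ge x_i\ \text{ if } M[i,j]=1,\qquad y_j\ge x_i+N\ \text{ if } M[i,j]=1^+.$$

*If $C$ is an iteration, this execution makes at most $b$ passes.*

*Proof.* Use induction on the derivation. The atomic rules, (C), (L0) and (I1) are immediate. For (S) and (I2), concatenate the two executions. In (L1) the loop bound is respected, because $x_\ell\ge N\ge b$.

For (I3), concatenate three executions for $E$. This suffices because an entry $E^K[i,j]\le1^+$ equals $\max(E[i,p],E[p,p],E[p,j])$ for some $p\in K$. ∎

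Fix an outermost loop $L$ of a tame command. Let $\lambda(j)$ be the largest number of critical arcs on a walk in $G(L)$ that ends at $j$. Each critical arc joins two different strongly connected components, so $\lambda(j)<n$. The function $\lambda$ does not decrease along any arc, and it increases along every critical arc. By Lemma 4.2(b), a finite entry $M[i,j]$ derived for a phrase of $L$ has $\lambda(i)\le\lambda(j)$.

Take parameters $0<\varepsilon<1$ and $N\ge2$, and put

$$k=\lceil N^\varepsilon\rceil,\qquad Z_j=2^{k\varepsilon^{\lambda(j)}}.$$

For $v\ge1$ and finite $\delta$, define $g_{ij}^\delta(v)$ as follows.

- If $\lambda(i)=\lambda(j)$, it is $v$, $v+1$ or $2v$, for $\delta=1$, $1^+$ or $2$ respectively.
- If $\lambda(i)<\lambda(j)$, it is $v^{\varepsilon^{\lambda(j)-\lambda(i)}}$.

These functions are nondecreasing in $v$ and in $\delta$. For $\lambda(i)\le\lambda(p)\le\lambda(j)$ they satisfy

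$$g_{ij}^\delta(v)\ge v^{\varepsilon^{\lambda(j)-\lambda(i)}},\qquad
g_{pj}^\beta\bigl(g_{ip}^\alpha(v)\bigr)\ge g_{ij}^{\max(\alpha,\beta)}(v). \tag{4}$$

The second inequality is immediate when $\lambda(i)=\lambda(j)$, and otherwise follows from the first.

Let $x,y$ have supports $S,T$, and let $M:S\to T$. Call $j$ *large* in $y$ if $y_j\ge Z_j$. Call $i$ a *witness* for $j$ if $M[i,j]$ is finite and $y_j\ge g_{ij}^{M[i,j]}(x_i)$. The pair $(x,y)$ *realizes* $M$ if every $j\in T$ is large in $y$ or has a witness.

By (4), an index whose witness is large in $x$ is itself large in $y$. Also by (4), a witness of a witness is a witness for the product matrix. So if $(x,y)$ realizes $M$ and $(y,z)$ realizes $M'$, then $(x,z)$ realizes $MM'$.

**LEMMA 4.8.** *Fix a derivation of $C\vdash M:S\to T$, where $C$ belongs to $L$. There is a constant $b$ such that the following holds for every sufficiently small $\varepsilon$ and all $N$ sufficiently large in terms of $\varepsilon$. From every $N$-store $x$ with support $S$, some execution of $C$ reaches a store $y$ such that $(x,y)$ realizes $M$. If $C$ is an iteration with bound $\mathtt X_\ell$, the number of passes is at most*

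$$b\lceil x_\ell^\varepsilon\rceil^b\quad\text{if $C$ contains }\mathtt{min},\qquad b\,k^b\,x_\ell/N\quad\text{otherwise.}$$

*Proof.* Use induction on the derivation. The atomic rules follow from three facts about operands that are at least $2$:

- A minimum equals one of its operands.
- A product is at least twice either factor.
- A sum exceeds each operand by at least one, and is at least twice the smaller operand.

Rules (C), (L0) and (I1) are immediate. For (S) and (I2), concatenate executions. For (L1), take $\varepsilon<1/b$. Since $x_\ell\ge N$, both bounds on the number of passes are then at most $x_\ell$ for large $N$. So the execution of the iteration is an execution of the loop.

It remains to treat (I3), with premise $E$. We choose a number $\mu\ge k$ and move from $x$ to a store $x^0$, as follows.

*Case A: the body contains `min`.* Put $\mu=\lceil x_\ell^\varepsilon\rceil$ and $x^0=x$.

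*Case B: it does not.* Put $\mu=k$. Obtain $x^0$ by applying Lemma 4.7 to $E$ repeatedly, $\lceil2x_\ell/N\rceil\le3x_\ell/N$ times. Then

$$x^0_p\ge x_p\ \text{ if } E[p,p]\le1^+,\qquad x^0_p\ge2x_\ell\ \text{ if } E[p,p]=1^+. \tag{5}$$

In both cases put $m=n\mu+2$. By the induction hypothesis, we can continue through stores $x^1,\dots,x^m$ such that each $(x^{s-1},x^s)$ realizes $E$. The value $x_\ell$ never changes, so the total number of passes satisfies the required bound with a larger constant $b$. We show that $(x,x^m)$ realizes $E^K$.

Suppose $j\in S$ is not large in $x^m$. Following witnesses backwards gives indices $i_m=j,i_{m-1},\dots,i_0$, where no $i_s$ is large in $x^s$. By (4) and idempotence, for $s<t$ the entry $E[i_s,i_t]$ is finite and

$$x^t_{i_t}\ge g_{i_si_t}^{E[i_s,i_t]}(x^s_{i_s}). \tag{6}$$

Some index $p$ occurs at least $\mu+1$ times among $i_1,\dots,i_{m-1}$. Let $s$ and $t$ be the first and last of these positions. If $E[p,p]=2$, then applying (6) between consecutive occurrences gives $x^t_p\ge2^\mu\ge Z_p$, a contradiction. Hence $E[p,p]\le1^+$.

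In Case B, Lemma 4.2(c) shows that $p$ is the only possible witness for $p$, so $i_0=p$. By (5), we therefore have $x^0_{i_0}\ge x_{i_0}$ in both cases.

If $p\in K$, then

$$E^K[i_0,j]\le\max(E[i_0,p],E[p,p],E[p,j]).$$

Apply (6) between the successive positions $0,s,t,m$. By (4), $i_0$ is a witness for $j$.

If $p\notin K$, then $E[p,p]=1^+$. We claim that $x^t_p\ge g_{\ell p}^2(x_\ell)$.

- In Case A, the arc $\ell\to p$ exists by Lemma 4.2(a) and is critical, so $\lambda(\ell)<\lambda(p)$. The repetitions of $p$ give $x^t_p\ge\mu\ge x_\ell^\varepsilon\ge g_{\ell p}^2(x_\ell)$.
- In Case B, (5) and (6) give $x^t_p\ge x^0_p\ge2x_\ell\ge g_{\ell p}^2(x_\ell)$.

Now (4) and (6) yield $x^m_j\ge g_{\ell j}^2(x_\ell)$. Moreover, $E^K[\ell,j]\le\max(E[\ell,\ell],2,E[p,j])=2$. So $\ell$ is a witness for $j$. ∎

*Proof of the second assertion of Theorem 4.4.* We prove a stronger statement by induction on a tame command $C$, with outermost loops as base cases. If $C\vdash M:S\to T$, then there is $\eta\in(0,1]$ such that, for large $N$, from every $N$-store $x$ with support $S$ some execution reaches a store $y$ with support $T$ and

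$$y_j\ge\min\Bigl(\{2^{N^\eta}\}\cup\{x_i^\eta:M[i,j]<\infty\}\Bigr)\qquad\text{for all } j\in T.$$

For atomic commands take $\eta=1$. For a loop, fix a suitable $\varepsilon$ in Lemma 4.8 and take $\eta=\varepsilon^n/2$. Choice is immediate. For a sequence whose parts have constants $\eta_1$ and $\eta_2$, concatenate the executions and take $\eta=\eta_1\eta_2/2$.

When $x=(N,\dots,N)$ and column $j$ is empty, this gives $W_j(N)\ge2^{N^\eta}$. ∎

## 5 Checking for Linear Bounds

Define $\vdash_{lin}$ by changing two of the assignment rules.

1. For a sum with $r,s\in S$, the only finite entry of column $l$ is $M[t,l]=2$, for one chosen $t\in\{r,s\}$.
2. For a nonzero product, column $l$ is empty.

The type $1^+$ no longer occurs, so the only admissible set is $K=\{p:E[p,p]=1\}$. In particular, stabilization creates no dependence on the loop bound. This is why tameness is not needed here.

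**THEOREM 5.1.** *Let $C$ be any command of $L_m$. If $j$ is not flagged under $\vdash_{lin}$, then $W_j(N)=O(N)$. Otherwise $W_j(N)\ge N^{1+\varepsilon}$ for some $\varepsilon>0$ and all large $N$.*

*Proof.* Lemmas 4.2(a) and 4.3 hold with the same proofs.

For the upper bound, define covers using $f_c^1(v)=v$ and $f_c^2(v)=2cv$. The product of two consecutive $c$-covers is again a $2c^2$-cover. A sum is covered by choosing its larger operand, and a product imposes no condition. Lemma 4.5 holds, since only its case $E[p,p]=1$ arises. The proof of Lemma 4.6 therefore applies, and gives $W_j(N)\le2cN$ for $N\ge2$ when $j$ is not flagged.

For the lower bound, keep $k=\lceil N^\varepsilon\rceil\le N$ and define realization using

$$Z_j=kN,\qquad g_{ij}^1(v)=v,\qquad g_{ij}^2(v)=v+N$$

for all $i,j$. Witnesses still compose and still propagate largeness. We repeat the induction of Lemma 4.8, now over all phrases of the program, with the bound $bk^b$ on the number of passes of an iteration.

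A nonzero product is at least $N^2\ge kN$, so it is large. A sum of nonzero operands exceeds each of them by at least $N$. In (L1), we have $bk^b\le N\le x_\ell$ for $\varepsilon<1/b$ and large $N$.

In (I3), take $\mu=k$ and $x^0=x$, and follow witnesses backwards as before. The repeated index $p$ cannot have $E[p,p]=2$, since its value would then reach $kN$. So $p\in K$, and $i_0$ is a witness for $j$. The remaining rules are treated as before.

An empty column admits no witness. Hence a flagged $j$ has $W_j(N)\ge kN\ge N^{1+\varepsilon}$. ∎

## 6 Complexity

### 6.1 Inclusion in PSPACE

By Theorems 4.4 and 5.1, it suffices to decide whether $j$ is flagged. We use a nondeterministic recursive procedure that, given a phrase and an initial support, guesses a derivation and returns its matrix.

For commands, the procedure follows the syntax. For an iteration, every derived matrix is a product of factors, each concluded by (I1) or (I3). The procedure generates these factors one at a time and keeps only their running product. For a factor concluded by (I3), it obtains $E$ by a recursive call, guesses $K$, and checks the side conditions.

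Suppose one application of (I3) supplies a factor of the premise of another. By (2) and Lemma 4.3, the conclusion of the outer application has smaller rank than that of the inner one. So at most $3n$ applications of (I3) for the same loop can be nested, and the procedure may enforce this limit.

The recursion depth is thus $O(n|C|)$, and each call stores a constant number of matrices and pointers. By Savitch's theorem and closure of PSPACE under complement, the problems in parts 1 and 2 of Theorem 2.2 are in PSPACE.

The same algorithm decides whether a tame program has polynomial running time. Insert `Cnt:=Cnt+V`, with fresh variables, after every atomic command, and analyse `Cnt`. Tameness is preserved, because the only arc leaving `Cnt` is a noncritical self-loop.

### 6.2 Hardness

We spell out the reduction suggested in [2]. It starts from the PSPACE-complete problem of universality of a nondeterministic finite automaton over $\{0,1\}$. Minima with several arguments abbreviate sequences of assignments.

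The program begins with `H:=U; loop U {H:=H+H}`. It then sets $\mathtt X_q$ to `U` for the initial state $q$, and to `H` for every other state. Next it runs `loop U {choose C0 or C1}`. The command for a letter $a$ first sets each $\mathtt X'_q$ to the minimum of `H` and the variables $\mathtt X_p$ of the $a$-predecessors $p$ of $q$. It then copies each $\mathtt X'_q$ to $\mathtt X_q$. Finally, `Z` receives the minimum of `H` and the variables of the accepting states.

After a word $w$ has been chosen, $\mathtt X_q$ equals `U` if $q$ is reachable on $w$, and equals `H` otherwise. If the automaton is universal, `Z` therefore always ends equal to `U`. If it rejects some word $w$, then `Z` can reach $2^NN$ whenever $N\ge|w|$.

The program has no nested loops, so it is tame. This proves hardness of both problems and completes parts 1 and 2 of Theorem 2.2.

### 6.3 Undecidability without tameness

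We now prove part 3. The variable `U` is never assigned, and we write $u$ for its value. By monotonicity, it suffices to consider $u\ge2$. Let `ROOT(X)` abbreviate the following command, where `A`, `B` and `R` are scratch variables.

```
A:=U; R:=U; B:=U*X;
loop X { choose { A:=A+U } or { B:=min(B,A); A:=U; R:=R+U } };
X:=min(B,R)
```

**LEMMA 6.1.** *If `X` initially holds $x\ge1$, every execution of `ROOT(X)` leaves in it a value between $u$ and $u^2\sqrt x$. Some execution leaves a value of at least $\sqrt x$.*

*Proof.* All assigned values are at least $u$. Suppose the second branch is taken $r$ times, so that `R` ends at $(r+1)u$. Each such pass closes a group of passes, and the value of `A` that it reads is $u$ times the size of that group. If $r\ge1$, some group has size at most $x/r$, so `B` ends at most at $ux/r$. Using `R` when $r\le\sqrt x$ and `B` otherwise, the result is at most $u(\sqrt x+1)\le u^2\sqrt x$.

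With $r=\lfloor\sqrt x\rfloor$ groups of size $r$, the result is $ur\ge\sqrt x$. ∎

Define the *height* $[\mathtt X]$ of a variable as the logarithm of its value to base $u$. Squaring doubles the height. `ROOT` takes height $a$ to at most $a/2+2$, and can achieve at least $a/2$.

A two-counter machine has finitely many transitions $(p,op,q)$, where $p,q$ are states and $op$ is $\mathrm{inc}_a$, $\mathrm{dec}_a$ or $\mathrm{zero}_a$, for $a\in\{1,2\}$. Such a transition is enabled in state $p$, subject to $c_a>0$ for $\mathrm{dec}_a$ and to $c_a=0$ for $\mathrm{zero}_a$, where $c_a$ is the value of counter $a$. We assume that at most one transition is enabled in each configuration. It is undecidable whether the computation from $(q_0,0,0)$ is finite [12].

Given such a machine, we use the variables `Y`, `Cap`, `Clk`, `Up_a` and `Dn_a` for each counter, and `St_q` for each state. The command `INIT` copies `Y` into `Cap`, all `Up_a`, all `Dn_a` and `St_q0`. It copies `U` into `Clk` and all other `St_q`.

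Each transition $(p,op,q)$ has a command `STEP`, which begins with

```
Cap:=min(Cap,St_p); St_p:=U; St_q:=Y; Clk:=Clk*U
```

and continues according to $op$:

```
inc_a:   Up_a:=Up_a*Up_a; ROOT(Dn_a)
dec_a:   Dn_a:=Dn_a*Dn_a; ROOT(Up_a); Cap:=min(Cap,Up_a)
zero_a:  Cap:=min(Cap,Dn_a)
```

Let `NEXT` be `Cap:=Cap*U; Y:=min(Cap,Clk); INIT`. The program is

```
Y:=U; INIT;
loop U { choose STEP_1 or ... or STEP_m or NEXT }
```

It has no resets, and its loops are nested at most two deep. A *round* is a sequence of `STEP` commands that follows an `INIT`, together with the `NEXT` that ends it. The value of `Y` changes only at the end of a round.

The roots are inexact, so the simulation may become unreliable late in a long round. The construction tolerates this for two reasons. Within a round, `Cap` retains any earlier penalty. Also, `Clk` forces a round to be long if it is to leave `Y` with a large height.

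**LEMMA 6.2.** *The final value of `Y` is polynomially bounded if and only if the machine halts.*

*Proof.* Suppose the machine does not halt. Consider a round that starts with $[\mathtt Y]=i$, a positive integer. Follow the first $i$ transitions of the machine, choosing executions of `ROOT` that achieve at least half the height. After each transition, the variable of the current state has height $i$, and

$$[\mathtt{Up}_a]\ge2^{c_a}i,\qquad[\mathtt{Dn}_a]\ge2^{-c_a}i,\qquad[\mathtt{Cap}]=i.$$

Indeed, by the first two inequalities, an enabled transition compares `Cap` only with variables of height at least $i$.

After these steps $[\mathtt{Clk}]=i+1$, so `NEXT` gives $[\mathtt Y]=i+1$. Starting from height $1$, we reach height $i$ in $2+3+\dots+i\le i^2$ passes of the outer loop. Thus `Y` can reach $u^{\lfloor\sqrt u\rfloor}$, which is not polynomially bounded.

Now suppose the machine halts after $t$ transitions. Put $e_0=0$, $e_{s+1}=2e_s+2$ and $d=e_{t+1}+1$. We show that every round that starts with $[\mathtt Y]=b$ ends with

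$$[\mathtt Y]\le b/2+d. \tag{7}$$

If the round has at most $t$ steps, then $[\mathtt{Clk}]\le t+1\le d$ when `NEXT` begins, and (7) follows.

Otherwise, one of its first $t+1$ steps uses a transition that is not enabled. Consider the first such step, and let $s\le t$ be the number of correct steps before it. At this point the variables of all states other than the current one have height $1$. By induction on $s$, using Lemma 6.1,

$$[\mathtt{Up}_a]\le2^{c_a}b+e_s,\qquad[\mathtt{Dn}_a]\le2^{-c_a}b+e_s.$$

The step can be incorrect in three ways.

- Its source state is wrong. Then it leaves $[\mathtt{Cap}]\le1$.
- It decrements a zero counter. Then it leaves $[\mathtt{Cap}]\le(b+e_s)/2+2$.
- It tests a positive counter for zero. Then it leaves $[\mathtt{Cap}]\le b/2+e_s$.

In every case $[\mathtt{Cap}]\le b/2+e_{t+1}$. Later steps do not increase `Cap`, and `NEXT` adds one to its height before assigning `Y`. This proves (7).

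The initial height of `Y` is $1\le2d$. By (7), it never exceeds $2d$. Hence `Y` is bounded by $u^{2d}$, where $d$ does not depend on $u$. ∎

This completes the proof of Theorem 2.2.

## 7 What Remains Open?

**Running time.** The reduction of Section 6.3 bounds one output. Other variables, and the running time, may grow super-polynomially even when the machine halts. It therefore does not settle whether polynomial running time is decidable for programs that are not tame.

**The degree of undecidability.** The unrestricted polynomial-bound problem lies in $\Sigma^0_2$, since $W_j$ is computable. Lemma 6.2 shows that it is $\Sigma^0_1$-hard. Its exact position is not determined here.

**Tight bounds.** A single `ROOT` command is tame and has worst-case result $\Theta(N^{3/2})$. An extension of [3, 4] to tame programs would thus have to handle fractional exponents.

## 8 Conclusion

Adding minimum to the language of [2] separates two problems that previously had the same complexity. Linear boundedness remains PSPACE-complete, while polynomial boundedness becomes undecidable. The undecidability depends on feedback into the bound of a loop that contains a minimum. For programs without such feedback, which include all of $L_r$, polynomial boundedness is PSPACE-complete as well. For the remaining programs, the same algorithm is still sound whenever it reports a polynomial bound.
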